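# MATCHING GAMES: LIMITS TO COMPACT DESCRIPTIONS OF THE LEAST CORE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kern and Paulusma described the least core of a cardinality matching game by polynomially many inequalities, starting from the Gallai–Edmonds decomposition. We show that three natural extensions of this description require size $2^{\Omega(n)}$ for $n$ players, even with auxiliary variables and semidefinite constraints. The first is a single program, valid for all edge weights in $[0,1]$ and all total payoffs, that finds the least core value of every cardinality matching game up to an error $1/n$. The second is a description of any $\epsilon$-core strictly containing the least core, for certain sums of two cardinality matching games. The third is a description of the least core itself, for certain games in which two players own many vertices and the others own at most two. The exponent is optimal up to a constant factor. If at most one player owns more than two vertices and the least core value is not positive, a polynomial description with auxiliary variables exists.

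## 1. Introduction

Consider a *cooperative game* with a set $N$ of $n\ge2$ players and a value function $v:2^N\to\mathbb R$, $v(\emptyset)=0$. Put $v^*=v(N)$. For $x\in\mathbb R^N$ we write $x(S)=\sum_{i\in S}x_i$ and call $e(S,x)=x(S)-v(S)$ the *excess* of $S$. The computation of the nucleolus starts with the program

$$
\begin{array}{lllll}
(P_1)&\max&\epsilon\\
&s.t.&e(S,x)\ge\epsilon&&(\emptyset\ne S\ne N)\\
&&x(N)=v^*.
\end{array}
$$

Its optimum $\epsilon_1$ is the *least core value*. The vectors $x$ that are feasible for a given $\epsilon$ form the *$\epsilon$-core* $P_1(\epsilon)$. Thus $P_1(0)$ is the core and $P_1(\epsilon_1)$ is the *least core*.

Program $(P_1)$ has $2^n-2$ inequalities, and we ask when far fewer will do. A *lift of size $r$* of a convex set $Q$ is a representation

$$Q=\{\pi(y)\mid A(y)\text{ is positive semidefinite}\},$$

where $y$ ranges over an affine space, $\pi$ and $A$ are affine, and $A(y)$ is a symmetric $r\times r$ matrix. The lift is *linear* if $A(y)$ is diagonal. It then consists of $r$ linear inequalities, with any number of auxiliary variables and equations.

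For the cardinality matching game on a graph $G=(V,E)$, Kern and Paulusma [2000] describe the least core by $O(|V|+|E|)$ constraints. This is the basis of their algorithm for the nucleolus. Könemann, Pashkovich and Toth [2020] extend both results to weighted graphs, and Sanità and Verberk [2025] give a small linear lift of the core of a 2-matching game. See Benedek *et al.* [2023] for a survey, and Grabisch and Tiwary [2026] for lifts of other polyhedra from cooperative game theory.

The description of Kern and Paulusma is written down after the graph has been decomposed, it concerns only the level $\epsilon=\epsilon_1$, and each player is one vertex of one graph. We prove the following limits on relaxing these features.

* Suppose one program has the edge weights and the total payoff as parameters, and is valid for all their values (section 2). If it finds $\epsilon_1$ up to an error $1/n$ for all cardinality matching games, it has size $2^{\Omega(n)}$ (Theorem 4.1).
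* There are sums of two cardinality matching games for which $P_1(\epsilon)$ has a polynomial lift at $\epsilon=\epsilon_1$, but needs size $2^{\Omega(n)}$ at *every* $\epsilon<\epsilon_1$ (Theorem 4.2).
* Let players own sets of vertices. If $\epsilon_1\le0$ and at most one player owns more than two vertices, the least core has a polynomial linear lift (Theorem 2.1). With two such players it can need size $2^{\Omega(n)}$, although membership can still be tested in polynomial time (Theorem 4.3).

These bounds need no complexity assumption. We obtain no such bound for the $\epsilon$-cores of a single, fixed matching game.

All three bounds come from the matrix with entries $|M\cap\delta(U)|-\theta$. Here $M$ is a perfect matching of a graph on $k$ vertices, $U$ is a vertex set of odd size and $\delta(U)$ is its cut. For the complete graph, Rothvoß [2017] proved that the non-negative rank is $2^{\Omega(k)}$ when $\theta=1$. Braun and Pokutta [2015] extended this to fixed $\theta>0$; see Part [2026] for slowly decreasing $\theta$. OpenAI [2026] proved the same bound for the positive semidefinite rank, again for the complete graph and fixed $\theta$.

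We need more in two respects. Our games have a player for each edge, so complete graphs would give only $2^{\Omega(\sqrt n)}$. Moreover, the least core of two disjoint cliques leads to $\theta=1/n$. Theorem 3.1 gives an exponential bound for graphs of bounded degree, even when $\theta$ is exponentially small.

Its proof has several precedents. Testing a semidefinite factorization against a functional that is non-negative on squares is due to Lee, Raghavendra and Steurer [2015]. Our functional is that of Grigoriev [2001]. Göös, Jain and Watson [2018] used parity systems on expanders to bound linear lifts of sparse problems. According to Pelleriti and Pokutta [2026], who prove exponential bounds for other sparse problems, Kothari and Lin smooth the factors by noise, and OpenAI [2026] realizes the parity system by cells of vertices. We follow this outline and claim no priority for it. Since we need a stronger statement than the ones quoted above, we give a full proof.

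## 2. Matching Games

Let $G=(V,E)$ be a graph with edge weights $w\ge0$, and let $V$ be partitioned into non-empty sets $V_i$ $(i\in N)$. In the *partitioned matching game* (Biró *et al.* [2019]), $v(S)$ is the maximum weight of a matching on $\bigcup_{i\in S}V_i$. Player $i$ is *large* if $|V_i|\ge3$. If all $V_i$ are singletons we have a *matching game*, and if in addition $w\equiv1$, a *cardinality matching game*.

The sum of two matching games on the same players is a partitioned matching game without large players. Indeed, take the disjoint union of the two graphs and give each player its two copies.

We next define programs that serve all graphs at once. For $w\in[0,1]^{\binom N2}$ let $v_w$ be the matching game on the complete graph with weights $w$. A graph $G$ on $N$ corresponds to its incidence vector $w^G$. A *uniform formulation* is a convex set $Q$ of triples $(w,x,\epsilon)$, each of which satisfies

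$$w\in[0,1]^{\binom N2},\qquad x\ge0,\qquad x(S)\ge v_w(S)+\epsilon\quad(\emptyset\neq S\ne N).$$

These conditions are also required for fractional $w$, and whatever the total $x(N)$ is. The *value* of $Q$ on $G$ is

$$\sup\{\epsilon\mid (w^G,x,\epsilon)\in Q,\ x(N)=v^*\},$$

where $v^*$ is the size of a maximum matching in $G$. It is at most $\epsilon_1$.

**Example**

(i) With auxiliary variables $y\ge0$, the constraints

$$x_i+y_i+x_j+y_j\ge w_{ij}\quad(i\ne j),\qquad \epsilon\le-y(N),$$

together with the bounds on $w$ and $x$, define a uniform formulation with a lift of size $O(n^2)$. For $n\ge3$ its value is $\epsilon_1=0$ on every graph with non-empty core.

(ii) Take instead a variable $y_S$ for each coalition, with $y_\emptyset=0$, $y_S\ge y_{S\setminus i}$ and $y_S\ge y_{S\setminus\{i,j\}}+w_{ij}$ for distinct $i,j\in S$. Require $x(S)\ge y_S+\epsilon$ for $\emptyset\ne S\ne N$. This lift has size $O(n^22^n)$. Its value is $\epsilon_1$ on every graph, since least core allocations are non-negative (Kern and Paulusma [2000], Lemma 3.1).

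We first treat the case in which a small description survives. The following reduction is standard for players with at most two vertices (*cf.* Biró *et al.* [2019]).

Let $L\subseteq N$ contain all large players, and let $L'\subseteq L$. Form a graph $G_{L'}$ by deleting the vertices of the players in $L\setminus L'$ and adding a *special edge* of weight $x_i$ for each $i\notin L$. If $|V_i|=2$, this edge joins the two vertices of $V_i$. If $|V_i|=1$, it joins $V_i$ to a new vertex.

**Proposition 2.1.** *The maximum weight of a matching in $G_{L'}$ is*

$$x(N\setminus L)+x(L')-\min\{e(S,x)\mid S\cap L=L'\}.$$

*In particular, for $\epsilon\le0$ and a bounded number of large players, membership in $P_1(\epsilon)$ can be tested in polynomial time.*

Proof: Suppose a matching uses exactly the special edges of the players in $R\subseteq N\setminus L$. Its other edges form an arbitrary matching on the vertices of $S=L'\cup(N\setminus(L\cup R))$. The best such matching has weight

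$$x(R)+v(S)=x(N\setminus L)+x(L')-e(S,x).$$

For the second claim, run through all $L'$. Including the coalitions $\emptyset$ and $N$ does no harm, as their excess is $0$ when $x(N)=v^*$. ⋄

We also use a theorem of Ventura and Eisenbrand [2003]: the cone defined by the constraints of the perfect matching polytope that are active at a given vertex has a linear lift of polynomial size. By LP duality, so has the set of weight vectors for which a given perfect matching is optimal.

The same then holds for a given matching among all matchings. To see this, add a copy of the graph, join each vertex to its copy, and give all new edges weight $0$. Parallel edges can be removed by subdividing them twice.

**Theorem 2.1.** *If a partitioned matching game has at most one large player and $\epsilon_1\le0$, then its least core has a linear lift of size polynomial in $|V|$.*

Proof: Let $p$ be the large player, or any player if there is none. We claim that there are coalitions $S_0\not\ni p$ and $S_1\ni p$ whose excess is $\epsilon_1$ on the whole least core.

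If $\epsilon_1=0$, take $\emptyset$ and $N$. If $\epsilon_1<0$, choose $x$ in the relative interior of the least core and consider the coalitions with $e(S,x)=\epsilon_1$. They are non-empty and proper, and they have excess $\epsilon_1$ on the whole least core. If none contained $p$, a small transfer from $p$ to all other players would improve them all. If all contained $p$, the opposite transfer would do so. Both contradict the optimality of $\epsilon_1$, and the claim follows.

Put $L=\{p\}$. Let $M_j$ consist of an optimal matching for $S_j$ and the special edges of the players outside $S_j\cup L$. By Proposition 2.1, $x$ lies in the least core if and only if $x(N)=v^*$ and, for $j=0,1$,

$$e(S_j,x)=\epsilon_1\quad\text{and}\quad M_j\text{ has maximum weight in }G_{S_j\cap L}.$$

The edge weights are affine in $x$, so these conditions have a polynomial linear lift. ⋄

For lower bounds we need the link between lifts and factorizations (Yannakakis [1991], Gouveia, Parrilo and Thomas [2013]). We abbreviate positive semidefinite to *psd*. The *psd rank* of a non-negative matrix $(s_{ij})$ is the least $r$ such that $s_{ij}=\operatorname{tr}(f_ig_j)$ for some psd $r\times r$ matrices $f_i,g_j$.

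**Lemma 2.1.** *Let $Q$ have a lift of size $r$, let $q_j\in Q$, and let the affine functions $h_i$ be non-negative on $Q$. Then $(h_i(q_j))$ has psd rank at most $r+1$.*

Proof: Restrict $y$ to the affine hull of the feasible set, and $A$ to the range of a feasible matrix of maximum rank. The lift is then strictly feasible. Semidefinite duality gives $h_i(\pi(y))=\operatorname{tr}(f_iA(y))+a_i$ with $f_i$ psd and $a_i\ge0$. Evaluate this at preimages of the $q_j$. ⋄

## 3. Odd Cuts in Sparse Graphs

We construct a graph by replacing each node of a cubic expander with a cell of constant size. We then show that a small factorization of $|M\cap\delta(U)|-\theta$ yields an approximate sum of squares of low degree, which cannot exist.

Let $Z=\{100,010,001,111\}$ and put $\xi_j(z)=(-1)^{z_j}$ for $z\in Z$. The functions $1,\xi_1,\xi_2,\xi_3$ form an orthonormal basis for the uniform measure on $Z$, and $\xi_1\xi_2\xi_3=-1$. A *monomial* on $Z^\ell$ is a product of one basis function for each coordinate. Its *degree* is the number of non-constant factors. The $4^\ell$ monomials form an orthonormal basis, and the product of two of them is a monomial up to sign. The degree of a function is the largest degree in its expansion.

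There is a constant $\alpha>0$ such that for every large even $\ell$ some cubic graph $\Gamma$ on the nodes $1,\dots,\ell$ satisfies $|\delta(X)|\ge\alpha|X|$ whenever $|X|\le\ell/2$ (Bollobás [1988]). Fix such a graph and put

$$\gamma=\frac{\alpha}{8(\alpha+3)},\qquad d=\lfloor\gamma\ell\rfloor .$$

Number the edges at each node by $1,2,3$, and let $\xi_{i,e}$ be the basis function of coordinate $i$ that belongs to the edge $e$. For $e=ij$ define

$$\eta_e=\begin{cases}-\xi_{i,e}\,\xi_{j,e}&\text{if $e$ is incident with node }1,\\ \phantom{-}\xi_{i,e}\,\xi_{j,e}&\text{otherwise.}\end{cases}$$

The first lemma is Grigoriev's construction in this notation.

**Lemma 3.1.** *For large $\ell$ there is a linear functional $\Lambda$ on the functions $h:Z^\ell\to\mathbb R$ such that*

(i) *$\Lambda(1)=1$, and $\Lambda(\eta_e)=1$ for every edge $e$;*

(ii) *$\Lambda(h^2)\ge0$ if $h$ has degree at most $d$;*

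(iii) *$|\Lambda(h)|\le4^\ell\,\mathbb E_z|h(z)|$ for all $h$.*

Proof: For an edge set $D$ let $\eta_D=\prod_{e\in D}\eta_e$. Up to sign this is a monomial. Its degree is $|B|$, where $B$ is the set of nodes that meet one or two edges of $D$. Call $D$ *small* if it contains at most a quarter of the edges.

*Claim: If $\eta_D$ has degree at most $2d$, then $D$ or its complement is small.*

No edge joins a node meeting three edges of $D$ to a node meeting none. Hence the smaller of these two node sets, say $X$, satisfies $\alpha|X|\le3|B|$. One of $D$ and its complement has all its endpoints in $X\cup B$, so its size is at most

$$\tfrac32(1+3/\alpha)\,2d\le\tfrac14\cdot\tfrac32\ell .$$

This proves the claim.

For a monomial $\chi$ put $\Lambda(\chi)=\sigma$ if $\chi$ has degree at most $2d$ and $\chi=\sigma\eta_D$ with $\sigma=\pm1$ and $D$ small. Otherwise put $\Lambda(\chi)=0$. This is well defined. Indeed, if $\eta_D=\pm\eta_{D'}$, then by connectivity $D\triangle D'$ is empty or contains all edges, and the latter is impossible for small $D,D'$. Properties (i) and (iii) are now immediate.

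For monomials of degree at most $d$, write $\chi\sim\chi'$ if $\chi\chi'=\pm\eta_D$ with $D$ small. The symmetric difference of two small sets contains at most half of the edges. By the claim, it is therefore small whenever its monomial has degree at most $2d$. So $\sim$ is an equivalence relation.

Fix $\chi_0$ in each class, and write $\chi\chi_0=\sigma_\chi\eta_{D_\chi}$ with $D_\chi$ small for the members $\chi$ of that class. The same observation gives $\Lambda(\chi\chi')=\sigma_\chi\sigma_{\chi'}$ within a class. For different classes, $\Lambda(\chi\chi')=0$. Hence, for $h=\sum a_\chi\chi$,

$$\Lambda(h^2)=\sum_{\text{classes }\mathcal C}\Big(\sum_{\chi\in\mathcal C}\sigma_\chi a_\chi\Big)^2\ge0 .$$

⋄

We turn to the cells. Let $t\ge3$, let $C$ be a set of odd size $K\ge3$, and let $u_1,u_2,u_3$ be the first three unit vectors of $\mathbb F_2^t$. Let $\mathcal T$ be the set of maps $\tau:C\to\mathbb F_2^t$ that take each of $u_1,u_2,u_3$ an odd number of times and every other value an even number of times.

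For each $\tau\in\mathcal T$ fix three *ports* $p_1,p_2,p_3\in C$ with $\tau(p_j)=u_j$. Also fix an *inner matching*, which pairs up the remaining vertices so that partners have the same value. For $\beta\in\mathbb F_2^t$ put

$$b_\beta(\tau)=\{a\in C\mid\langle\beta,\tau(a)\rangle=1\}.$$

No inner edge leaves this set, and it contains $p_j$ if and only if $\beta_j=1$.

For $z\in Z$ let $T_z=\{\beta\mid(\beta_1,\beta_2,\beta_3)=z\}$. If $\beta\in T_z$, then $b_\beta(\tau)$ belongs to the family $\mathcal B$ of odd subsets of $C$. For a function $g$ on $\mathcal B$ define

$$(A_zg)(\tau)=\frac1{|T_z|}\sum_{\beta\in T_z}g(b_\beta(\tau)).$$

The next lemma says that this average hardly depends on $z$. Norms of functions on $\mathcal T$ are $L^2$-norms for the uniform measure.

**Lemma 3.2.** *For every $\rho>0$ there are $t$, $K$ and a probability measure $\mu$ on $\mathcal B$ such that, for all $g:\mathcal B\to\mathbb R$ and $z,z'\in Z$,*

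$$\|A_zg\|\le3\|g\|_{L^2(\mu)},\qquad\|A_zg-A_{z'}g\|\le\rho\|g\|_{L^2(\mu)} .$$

Proof: Let $\mu_z$ be the law of $b_\beta(\tau)$ for uniform $\tau\in\mathcal T$ and $\beta\in T_z$. Let $\mu$ be the average of five measures: the four $\mu_z$ and the uniform measure on $\mathcal B$. We may assume $\|g\|_{L^2(\mu)}=1$. Jensen's inequality gives $\|A_zg\|^2\le\mathbb E_{\mu_z}g^2\le5$, which proves the first bound.

For the second, extend $g$ by zero to even sets and fix distinct $\beta,\beta'\in\bigcup_zT_z$. The indicator function of $\mathcal T$ among all maps $C\to\mathbb F_2^t$ is

$$2^{-2^t}\sum_{\varphi:\,\mathbb F_2^t\to\{\pm1\}}\varphi(u_1)\varphi(u_2)\varphi(u_3)\prod_{a\in C}\varphi(\tau(a)).\tag{3.1}$$

In particular, for fixed $t$ and odd $K\to\infty$, the density of $\mathcal T$ tends to $2\cdot2^{-2^t}$.

For the moment let $\tau$ be uniform among all maps. As $\beta,\beta'$ are linearly independent, $b_\beta$ and $b_{\beta'}$ are independent uniform subsets of $C$. Let $Y_\varphi$ be the $2\times2$ matrix whose $(s,s')$ entry is half the average of $\varphi$ on $\{y\mid\langle\beta,y\rangle=s,\ \langle\beta',y\rangle=s'\}$. Then

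$$\mathbb E_\tau\Big[g(b_\beta)g(b_{\beta'})\prod_{a\in C}\varphi(\tau(a))\Big]=2^{-K}g^TY_\varphi^{\otimes K}g .$$

The absolute value of this expression is at most $5\|Y_\varphi\|_{op}^K$.

The Frobenius norm of $Y_\varphi$ is at most $1$. So $\|Y_\varphi\|_{op}<1$, unless $2Y_\varphi$ is a $\pm1$ matrix of rank one. This happens for exactly eight functions,

$$\varphi(y)=\sigma(-1)^{i\langle\beta,y\rangle+j\langle\beta',y\rangle}\qquad(\sigma=\pm1,\ i,j\in\{0,1\}).$$

For these, $\varphi(u_1)\varphi(u_2)\varphi(u_3)=\sigma(-1)^{i+j}$. The product over $C$ has the same value whenever $b_\beta$ and $b_{\beta'}$ are odd. So each of the eight signed terms contributes $(2^{-K}\sum_bg(b))^2$.

By (3.1) we conclude that

$$\big|\,\mathbb E_{\tau\in\mathcal T}[g(b_\beta)g(b_{\beta'})]-m\,\big|\le\zeta_K .$$

Here $m\ge0$ does not depend on the pair $\beta\neq\beta'$, and $\zeta_K\to0$ for fixed $t$, uniformly in $g$.

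Now let $z\neq z'$ and expand $\|A_zg-A_{z'}g\|^2$. The diagonal terms add up to at most $5/2^{t-3}$. The coefficients of the other terms have a negative sum, and their absolute values add up to at most $4$. Hence

$$\|A_zg-A_{z'}g\|^2\le5/2^{t-3}+4\zeta_K .$$

Choose first $t$ and then $K$ large. ⋄

We write $\|\cdot\|_F$ for the Frobenius norm. For symmetric $X$, let $\|X\|_4=\|X^2\|_F^{1/2}$ be its Schatten 4-norm. We need a special case of an inequality of Birman, Koplienko and Solomyak [1975].

**Lemma 3.3.** *If $X$ and $Y$ are psd, then $\|X-Y\|_4^2\le\|X^2-Y^2\|_F$.*

Proof: Let $y$ be a unit eigenvector of $X-Y$ with eigenvalue $\lambda$. Since $X^2-Y^2=X(X-Y)+(X-Y)Y$, we have

$$|y^T(X^2-Y^2)y|=|\lambda|\,y^T(X+Y)y\ge\lambda^2 .$$

Square this and sum over an orthonormal eigenbasis. ⋄

Fix $0<\rho<1$ and a cell as in Lemma 3.2. For a matrix-valued function $g$ on $\mathcal B^\ell$, and for $\tau\in\mathcal T^\ell$ and $z\in Z^\ell$, let $\bar g(\tau,z)$ be obtained by applying $A_{z_i}$ in coordinate $i$, for every $i$. We show that $\bar g$ has a square root whose terms of high degree are very small.

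**Lemma 3.4.** *Suppose the values of $g$ are psd $r\times r$ matrices of Frobenius norm at most $k$. Then there are matrices $R_\chi(\tau)$ such that*

$$\Phi(\tau,z)=\sum_\chi\rho^{\deg\chi/2}\chi(z)R_\chi(\tau)$$

*satisfies $\Phi^T\Phi=\bar g(\tau,z)$, and*

$$\mathbb E_\tau\sum_\chi\|R_\chi(\tau)\|_F^2\le16^\ell k\sqrt r .$$

Proof: For $z\in Z^i$ let $J_i(z)$ be the $4^ir\times r$ matrix obtained by stacking the blocks $\rho^{\deg\chi/2}\chi(z)I_r$, where $\chi$ runs through the monomials on $Z^i$. Let $g_i(z)$ be $g$ averaged in the first $i$ coordinates only. It is a function of $\tau_1,\dots,\tau_i$ and $b_{i+1},\dots,b_\ell$. We construct psd matrices $\Sigma_i$, depending on these same arguments but not on $z$, such that

$$J_i(z)^T\Sigma_iJ_i(z)=g_i(z)\quad(z\in Z^i),\qquad\big(\mathbb E\|\Sigma_i\|_F^2\big)^{1/2}\le8^ik .\tag{3.2}$$

In the expectation all arguments are independent, the $\tau_j$ are uniform and the $b_j$ have law $\mu$.

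Start with $\Sigma_0=g$. Given $\Sigma_i$ and $s\in Z$, apply $A_s$ entrywise in the argument $b_{i+1}$. The result is psd. Expand its psd square root in the basis of $Z$:

$$X_s=(A_s\Sigma_i)^{1/2}=Y_0+\xi_1(s)Y_1+\xi_2(s)Y_2+\xi_3(s)Y_3 .$$

The $Y_j$ are symmetric. Put

$$Y=\big[\,Y_0\ \ \ \rho^{-1/2}Y_1\ \ \ \rho^{-1/2}Y_2\ \ \ \rho^{-1/2}Y_3\,\big],\qquad\Sigma_{i+1}=Y^TY .$$

With the blocks of $J_{i+1}$ in the corresponding order, we have $YJ_{i+1}(z,s)=X_sJ_i(z)$. Hence

$$J_{i+1}(z,s)^T\Sigma_{i+1}J_{i+1}(z,s)=J_i(z)^T(A_s\Sigma_i)J_i(z)=g_{i+1}(z,s).$$

It remains to bound the norm. The matrix $Y_0$ is the average of the $X_s$. Each of $Y_1,Y_2,Y_3$ is a quarter of the sum of two differences $X_s-X_{s'}$. The triangle inequality for $\|\cdot\|_4$ and Lemma 3.3 therefore give

$$
\begin{aligned}
\|\Sigma_{i+1}\|_F=\|YY^T\|_F&\le\|Y_0\|_4^2+\frac1\rho\sum_{j=1}^3\|Y_j\|_4^2\\
&\le\max_s\|A_s\Sigma_i\|_F+\frac3{4\rho}\max_{s,s'}\|A_s\Sigma_i-A_{s'}\Sigma_i\|_F .
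\end{aligned}
$$

Take $L^2$-norms and apply Lemma 3.2 to each entry. As there are four values $s$ and six pairs $s,s'$, the norm grows by a factor of at most $2\cdot3+\frac34\sqrt6<8$. This proves (3.2).

Finally, let the $R_\chi$ be the column blocks of $\Sigma_\ell^{1/2}$. Then $\Phi=\Sigma_\ell^{1/2}J_\ell(z)$, and

$$\sum_\chi\|R_\chi\|_F^2=\operatorname{tr}\Sigma_\ell\le(4^\ell r)^{1/2}\|\Sigma_\ell\|_F .$$

Both assertions now follow from (3.2). ⋄

These lemmas combine into the bound on which all our applications rest.

**Theorem 3.1.** *There are constants $c_0>0$ and $\Delta$ with the following property. For every large even $k$ there is a graph $H=(W,F)$ on $k$ vertices, with a perfect matching and maximum degree at most $\Delta$, such that for all $0<\theta\le1$ the matrix*

$$\big(\,|M\cap\delta(U)|-\theta\,\big)\qquad(M\text{ a perfect matching of }H,\ \ U\subseteq W\text{ odd})$$

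*has psd rank at least $\theta\,2^{c_0k}$.*

Proof: Put $\rho=128^{-4/\gamma}$ and take the cell $C$ of size $K$ from Lemma 3.2. Let $\ell$ be the largest even number with $K\ell\le k$. Replace each node $i$ of $\Gamma$ by a copy $C_i$ of $C$. Join two vertices if they lie in the same cell or in cells adjacent in $\Gamma$. Add isolated edges until there are $k$ vertices. The resulting graph $H$ has maximum degree less than $\Delta=4K$.

For $\tau\in\mathcal T^\ell$ let $M_\tau$ consist of the inner matchings, the isolated edges and, for each edge of $\Gamma$, the edge joining the two ports that belong to it. This is a perfect matching. For $b\in\mathcal B^\ell$ let

$$U_b=(C_1\setminus b_1)\cup b_2\cup\dots\cup b_\ell .$$

This set is odd, because $K$ is odd and $\ell$ is even. If $b_i=b_{\beta^i}(\tau_i)$ with $\beta^i\in T_{z_i}$ for all $i$, then only edges between ports can leave $U_b$, and

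$$|M_\tau\cap\delta(U_b)|=\sum_{e\in E(\Gamma)}\frac{1-\eta_e(z)}2 .\tag{3.3}$$

Suppose now that $|M\cap\delta(U)|-\theta=\operatorname{tr}(f(M)g(U))$ with psd matrices of order $r$. We rescale the factors (*cf.* Briët, Dadush and Pokutta [2015]). After restricting to the sum of the ranges of the $f(M)$, some convex combination of the $f(M)$ is positive definite. Choose one of maximum determinant. By a congruence on the $f(M)$ and the inverse congruence on the $g(U)$, we may assume that it is the identity.

The derivative of $\log\det$ at $I$ in the direction $f(M)-I$ is not positive, so $\operatorname{tr}f(M)\le r$. Also, $\operatorname{tr}g(U)$ is a convex combination of entries of our matrix, so $\|g(U)\|_F\le k$.

Apply Lemma 3.4 to $b\mapsto g(U_b)$ and put $f_\tau=f(M_\tau)$. By (3.3),

$$h(z):=\mathbb E_\tau\|\Phi(\tau,z)f_\tau^{1/2}\|_F^2=\sum_{e\in E(\Gamma)}\frac{1-\eta_e(z)}2-\theta .$$

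Hence $\Lambda(h)=-\theta$ by Lemma 3.1(i).

Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ collects the monomials of degree at most $d$. Let $h_0(z)=\mathbb E_\tau\|\Phi_0f_\tau^{1/2}\|_F^2$. This is a sum of squares of functions of degree at most $d$, so $\Lambda(h_0)\ge0$.

Put $a=16^\ell k\sqrt r$. By orthonormality, the mean of $\|\Phi_1\|_F^2$ over $\tau$ and $z$ is at most $\rho^da$, and the mean of $\|\Phi+\Phi_0\|_F^2$ is at most $4a$. Since $\|f_\tau\|_{op}\le r$, the Cauchy–Schwarz inequality gives

$$\mathbb E_z|h-h_0|\le r\,\mathbb E_{\tau,z}\big[\|\Phi_1\|_F\,\|\Phi+\Phi_0\|_F\big]\le2r\rho^{d/2}a .$$

For large $\ell$ we have $d\ge\gamma\ell/2$, so $\rho^{d/2}\le128^{-\ell}$. Lemma 3.1(iii) now yields

$$\theta\le\Lambda(h_0-h)\le2k\,r^{3/2}\,2^{-\ell}.$$

As $\ell\ge k/K-2$ and $\theta^{2/3}\ge\theta$, the theorem holds with $c_0=1/(2K)$. ⋄

## 4. The Lower Bounds

In this section $c>0$ denotes a suitable absolute constant, and $H=(W,F)$ is the graph of Theorem 3.1. We start with ordinary cardinality matching games.

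**Theorem 4.1.** *Let $s\le n$ be a sufficiently large integer. Suppose the value of a uniform formulation $Q$ is at least $\epsilon_1-1/s$ on every graph with $n$ vertices. Then every lift of $Q$ has size at least $2^{cs}$. It suffices that the hypothesis holds for graphs consisting of two disjoint cliques and isolated vertices.*

Proof: Choose an even $k\in\{s-2,s-1\}$ and regard $W$ as a proper subset of $N$. For odd $U\subseteq W$ let $G_U$ consist of cliques on $U$ and on $W\setminus U$, the other vertices being isolated. Then $v^*=k/2-1$.

Pay $\frac12-\frac1k$ to each vertex of $W$ and nothing to the others. Every coalition $S$ then has excess at least $-2v(S)/k\ge-1+2/k$. Hence $\epsilon_1>-1+2/s$, and $Q$ contains a triple $(w^{G_U},x^U,\epsilon^U)$ with $x^U(N)=k/2-1$ and $\epsilon^U\ge-1+1/s$.

For each perfect matching $M$ of $H$, the affine function $x(W)-w(M)-\epsilon$ is non-negative on $Q$. At the chosen triple its value is

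$$|M\cap\delta(U)|-\theta_U,\qquad\text{where }\ \theta_U=k/2-x^U(W)+\epsilon^U\ge1/s .$$

The last inequality uses $x^U\ge0$. Adding $\theta_U-1/s$ to column $U$, for all $U$, increases the psd rank by at most one. So if $Q$ has a lift of size $r$, then Lemma 2.1 and Theorem 3.1 give $r+2\ge2^{c_0k}/s$. ⋄

The remaining two bounds concern single games. The lift may then depend on the game in any way. For $D\subseteq F$ let $W(D)$ be the set of vertices covered by $D$. For odd $U\subseteq W$, give an edge $e$ the cost $c^U_e=2$ if $e\in\delta(U)$, and $c^U_e=1$ otherwise. Put $\kappa=3k/2-1$.

**Lemma 4.1.** *For every $D\subseteq F$ we have $c^U(D)-2|W(D)|+\kappa\ge0$. If $D$ is a perfect matching, the left-hand side equals $|D\cap\delta(U)|-1$.*

Proof: Let $j=k-|W(D)|$. The left-hand side equals

$$\Big(|D|-\frac{k-j}2\Big)+\frac32\,j+|D\cap\delta(U)|-1 .$$

The first three terms are non-negative. If $j\ge1$, the second is at least $1$. If $j=0$, then either the first is at least $1$, or $D$ is a perfect matching and therefore meets $\delta(U)$. ⋄

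**Theorem 4.2.** *For every large $n$ there are two forests of bounded degree on the same $n$ players such that the sum of their cardinality matching games has the following properties.*

(i) *$\epsilon_1=0$, and the least core has a linear lift of polynomial size.*

(ii) *For every $\epsilon<\epsilon_1$, every lift of $P_1(\epsilon)$ has size at least $2^{cn}$.*

Proof: Let $k$ be the largest even number with $(\Delta+1)k+2\le n$. The players are the vertices $u\in W$, the *half-edges* $(u,e)$ with $u\in e\in F$, and at least two further players, which are isolated in both forests. The first forest joins each $u$ to its half-edges. The second joins the two halves of each edge. Let $v=v_1+v_2$ be the sum of the two games. Then $v^*=k+|F|$.

(i) Paying $1$ to each $u\in W$ and $\frac12$ to each half-edge gives a core allocation. The excesses of an isolated player and of its complement add up to $0$. So $\epsilon_1=0$, and Theorem 2.1 applies.

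(ii) Let $\epsilon<0$, let $q,q'$ be two isolated players, and put

$$\lambda=\min\Big\{\frac14,\ \frac{|\epsilon|}{\kappa+2|F|}\Big\}.$$

For odd $U$ define $x=x^U$ by

$$x_u=1-2\lambda,\qquad x_{(u,e)}=\tfrac12(1+\lambda c^U_e),\qquad x_q=\epsilon+\lambda\kappa,\qquad x_{q'}=\lambda\big(2k-c^U(F)\big)-x_q .$$

All other players get $0$. Then $x(N)=v^*$ and $x_q\le0$, while all other payoffs are non-negative.

We check that $x\in P_1(\epsilon)$. Given a coalition $S$, let $D$ be the set of edges with both halves in $S$, and let $j$ be the number of other half-edges in $S$. Then $v_2(S)=|D|$ and $v_1(S)\le\min\{|S\cap W|,\ |W(D)|+j\}$. By Lemma 4.1,

$$
\begin{aligned}
e(S,x)&\ge-2\lambda v_1(S)+\lambda c^U(D)+j/2+x_q\\
&\ge\lambda\big(c^U(D)-2|W(D)|+\kappa\big)+j\big(\tfrac12-2\lambda\big)+\epsilon\ \ge\ \epsilon .
\end{aligned}
$$

For a perfect matching $M$ of $H$, let $S_M$ consist of $W$, the half-edges of $M$, and $q$. Then

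$$e(S_M,x^U)-\epsilon=\lambda\big(|M\cap\delta(U)|-1\big).$$

Apply Lemma 2.1 and Theorem 3.1 with $\theta=1$. ⋄

In particular, the feasible region of $(P_1)$ has no lift of size $2^{o(n)}$ for these games, although its optimal face has a polynomial one. Our last construction makes the optimal face itself hard to describe.

**Theorem 4.3.** *For every large $n$ there is a partitioned matching game with $n$ players, exactly two of them large, such that $\epsilon_1=0$ and every lift of the least core has size at least $2^{cn}$. Its graph is a forest of bounded degree with $O(n)$ vertices and unit weights.*

Proof: Let $k$ be the largest even number with $\Delta k+2\le n$. Start with the first forest of the previous proof, on $W$ and the half-edges, and attach a new leaf to each of its vertices. The players are as follows.

* Player $p$ owns $W$, and $p'$ owns the leaves attached to $W$.
* For $e\in F$, player $e$ owns the two halves of $e$, and $e'$ owns the two leaves attached to them.
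* Any remaining players own one isolated vertex each.

We have $v^*=k+2|F|$. The values of $\{p,p'\}$ and of its complement add up to $v^*$, so $\epsilon_1\le0$.

For odd $U$ define $x=x^U$ by

$$x_p=\kappa/2,\qquad x_{p'}=k-\kappa/2,\qquad x_e=c^U_e/2,\qquad x_{e'}=2-c^U_e/2,$$

and pay $0$ to the remaining players. Then $x\ge0$ and $x(N)=v^*$. Given a coalition $S$, put

$$D=\{e\in F\mid e\in S,\ e'\notin S\},\qquad D'=\{e\in F\mid e,e'\in S\}.$$

case 1. $p\notin S$. Then $v(S)=2|D'|\le x(S)$.

case 2. $p,p'\in S$. At most $k$ edges of a matching meet $W$, so $v(S)\le k+2|D'|\le x(S)$.

case 3. $p\in S$, $p'\notin S$. Every edge of a matching for $S$ covers a half-edge, and half-edges of $D$ can only be matched into $W(D)$. By Lemma 4.1,

$$v(S)\le|W(D)|+2|D'|\le\tfrac12\big(\kappa+c^U(D)\big)+2|D'|\le x(S).$$

So $x^U$ lies in the core. Hence $\epsilon_1=0$, and the core is the least core. For a perfect matching $M$ of $H$ the coalition $\{p\}\cup M$ has value $k$, and

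$$e(\{p\}\cup M,\ x^U)=\tfrac12\big(|M\cap\delta(U)|-1\big).$$

Lemma 2.1 and Theorem 3.1 complete the proof. ⋄

Example (ii) shows that the exponent in Theorem 4.1 has the right order for $s=n$. For Theorems 4.2 and 4.3 the same is shown by the $2^n-2$ inequalities of $(P_1)$.

**Corollary 4.1.** *Consider partitioned matching games with $n$ players, polynomially many vertices and $\epsilon_1\le0$. The worst-case size of a smallest lift of the least core is polynomial in $n$ if one large player is allowed, and is $2^{\Theta(n)}$ if two are allowed. This holds for linear and for semidefinite lifts.*
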